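# ONLY GLOBAL OPTIMA ARE STABLE: LINEARIZED ADMM FOR VOLUME OPTIMIZATION-BASED LATENT COMPONENT ANALYSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linearized ADMM was recently proposed for nonconvex volume optimization, with the claim that it reaches a global optimum at rate $O(1/T)$ under a condition on the initialization. We show that the claim is false, and prove a guarantee that concerns all fixed points at once. Consider bounded, sparse or nonnegative component analysis with $k$ random sources and $n\ge Ck$ samples. With high probability, every fixed point that does not recover the sources is unstable, even if it is a local minimum of the objective. The true solutions attract nearby iterates at a linear rate independent of $k$ and $n$, provided the step size is below an explicit threshold. For the bounded and sparse models of the original experiments, this threshold is exact. We also correct the original claim for arbitrary sufficiently scattered data, with linear convergence of the last iterate.

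## 1 INTRODUCTION

Suppose we observe $X=A_\natural S_\natural$, where $A_\natural$ has $k\ge2$ linearly independent columns and $S_\natural\in\mathbb R^{k\times n}$. Several latent component models estimate $S_\natural$ by solving

$$\underset{W}{\text{minimize}}\quad-\tfrac12\log\det WW^\top+g(WX),\tag{1}$$

with the $k$ rows of $W$ in the column space of $X$. The model determines the polyhedral convex function $g$:

- Bounded component analysis (BCA): the indicator of $|S_{ij}|\le1$.
- Sparse component analysis (SCA): $\sum_{ij}|S_{ij}|$.
- Nonnegative component analysis (NCA): $\sum_{ij}S_{ij}$ plus the indicator of $S\ge0$.
- Admixture component analysis (ACA): the indicator of $S\ge0$, $\mathbf 1^\top S=\mathbf 1^\top$.

We assume $g(S_\natural)<\infty$. In SCA and NCA the rows of $S_\natural$ have unit $\ell_1$ norm, as they must if $S_\natural$ is to be optimal. Up to a constant, (1) minimizes

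$$F(S)=-\tfrac12\log\det SS^\top+g(S)\quad\text{over}\quad\mathcal L=\{MS_\natural:M\in\mathbb R^{k\times k}\}.$$

The rows of $M$ are written $m_i^\top$. Unmarked norms of vectors and matrices are Euclidean and Frobenius.

### 1.1 Identifiability via Volume Optimization

Each model has an associated convex set $K$ with support function $\psi$.

| Model | $K$ | $\psi(w)$ |
|---|---|---|
| BCA | $\{S_\natural y:\lVert y\rVert_1\le1\}$ | $\lVert w^\top S_\natural\rVert_\infty$ |
| SCA | $\{S_\natural y:\lVert y\rVert_\infty\le1\}$ | $\lVert w^\top S_\natural\rVert_1$ |
| NCA, ACA | $\{\mathbf 1-S_\natural y:y\ge0\}$ | $\mathbf 1^\top w$ if $w^\top S_\natural\ge0$, otherwise $\infty$ |

We call $S_\natural$ *sufficiently scattered* if $K$ contains the unit ball, that is, $\psi(w)\ge\|w\|$. This restates the inclusions of Fu et al. (2015; 2018), Lin et al. (2015), Tatli & Erdogan (2021) and Hu & Huang (2023). In all four models it gives

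$$g(MS_\natural)-g(S_\natural)\ge\sum_i(\psi(m_i)-1)\ge\sum_i(\|m_i\|-1).\tag{2}$$

By Hadamard's inequality and $\log x\le x-1$, the minimum of $F$ on $\mathcal L$ is therefore $F_\star=F(S_\natural)$. The row permutations of $S_\natural$, with sign flips allowed in BCA and SCA, are called *exact solutions*.

### 1.2 This Paper

The source paper (Anonymous) proposes the linearized ADMM (L-ADMM)

$$\begin{cases}W_{t+1}\leftarrow(S_t+U_t+\gamma S_t^{\dagger\top})X^\dagger\\ S_{t+1}\leftarrow\operatorname{Prox}_{\gamma g}(W_{t+1}X-U_t)\\ U_{t+1}\leftarrow U_t+S_{t+1}-W_{t+1}X.\end{cases}\tag{3}$$

Its main theorem asserts that, for sufficiently scattered data, the smallest Lagrangian gap among $T$ iterates is $O(1/T)$ whenever

$$\log|\det S_0S_\natural^\dagger|\le\max_{\Pi,D}\operatorname{Tr}\Pi DS_0S_\natural^\dagger-k,\tag{4}$$

where $\Pi D$ ranges over signed permutations. We keep the algorithm and prove the following.

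1. **Only exact solutions are stable** (Theorem 3.1, the main result). This holds for the random BCA, SCA and NCA data of the source paper's experiments, with $n\ge Ck$ and a constant normalized step. Exact solutions attract at a dimension-free linear rate.
2. **Condition (4) is not sufficient** (Example 4.1). Theorem 3.4 replaces it, in all four models, by the best possible bound on $F(S_0)$ for small steps. It also replaces the $O(1/T)$ gap by linear convergence of the iterates.

The first result goes beyond the avoidance of saddle points: the objective can have non-global local minima (Example 4.2), and these are unstable too. Its closest precedents are the fixed point analyses of splitting methods for phase retrieval by Fannjiang & Zhang (2020) and Chen (2021). Section A discusses earlier work further.

We do not prove that L-ADMM converges from every start. Our results leave open that a run oscillates forever or loses rank.

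## 2 LINEARIZED ADMM

In this section $g$ is any polyhedral convex function. Let $P(Z)=ZX^\dagger X$ be the orthogonal projector onto $\mathcal L$, let $P^\perp=I-P$, and put $G(S)=P(S^{\dagger\top})$. In the variable $Z_{t+1}=W_{t+1}X-U_t$, iteration (3) becomes $Z_{t+1}=\Phi(Z_t)$ for $t\ge1$, where

$$\Phi(Z)=PS+\gamma G(S)+P^\perp(Z-S),\qquad S=\operatorname{Prox}_{\gamma g}(Z).\tag{5}$$

We define $\Phi$ only where $S$ has full row rank, since elsewhere the volume term is infinite and has no gradient.

A full-rank $\bar S\in\mathcal L$ is *stationary* if it has a *multiplier*, meaning $\Lambda\in\partial g(\bar S)$ with $P\Lambda=\bar S^{\dagger\top}$. By (5), the fixed points of $\Phi$ are exactly the points $\bar Z=\bar S+\gamma\Lambda$. We call $\bar Z$ *nondegenerate* if $\Lambda$ is in the relative interior of $\partial g(\bar S)$. We call it *unstable with factor* $\lambda>1$ if some $z\ne0$ satisfies, for every $t$,

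$$\Phi^t(\bar Z+\varepsilon z)=\bar Z+\varepsilon\lambda^tz+o(\varepsilon)\qquad(\varepsilon\downarrow0).$$

Near a nondegenerate fixed point $\Phi$ is smooth. There $\lambda$ is an eigenvalue of the Jacobian, and $\bar Z$ is also unstable in Lyapunov's sense.

Differentiation gives $G'(\bar S)=-H$, where $Hs=\bar S^{\dagger\top}s^\top\bar S^{\dagger\top}$. This operator is self-adjoint and satisfies $H=PHP$. Let $\mathcal T$ be the subspace orthogonal to all differences of elements of $\partial g(\bar S)$, and let $\mathcal N=\mathcal T^\perp\cap\mathcal L^\perp$. For a direction $s$ put

$$p=\|Ps\|^2,\qquad u=\|P^\perp s\|^2,\qquad h=\gamma\langle s,Hs\rangle=\gamma\operatorname{Tr}\big[(s\bar S^\dagger)^2\big],$$

and define

$$\pi_s(\lambda)=(\lambda-1)^2p+(\lambda-1)h+\lambda^2u=\langle s,Q_\lambda s\rangle,\tag{6}$$

where $Q_\lambda=(\lambda-1)^2P+(\lambda-1)\gamma H+\lambda^2P^\perp$.

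**Theorem 2.1.** *Let $\bar Z=\bar S+\gamma\Lambda$ be a fixed point.*

*(a) If $\pi_s(\lambda_0)<0$ for some $s\in\mathcal T$ and $\lambda_0>1$, then $\bar Z$ is unstable with a factor larger than $\lambda_0$.*

*(b) Suppose $\bar Z$ is nondegenerate and, for some $c>0$,*

$$\|\gamma H\|_{\rm op}\le2-c,\qquad u+h\ge c\|s\|^2\ \ (s\in\mathcal T),\qquad\|Pr\|\ge c\|r\|\ \ (r\in\mathcal T^\perp\cap\mathcal N^\perp).$$

*Then for every $Z_1$ near $\bar Z$ we have $\|S_t-\bar S\|+\|W_tX-\bar S\|=O(\beta^t)$, where $\beta<1$ depends only on $c$.*

*Proof.* For small $s$, the difference $g(\bar S+s)-g(\bar S)$ is the support function of the polyhedron $\partial g(\bar S)$. Let $\mathcal C$ be the normal cone of this polyhedron at $\Lambda$. Moreau's decomposition gives $\operatorname{Prox}_{\gamma g}(\bar Z+z)=\bar S+s$ for small $z$, where $s$ is the projection of $z$ onto $\mathcal C$. We have $\mathcal C\supseteq\mathcal T$, with equality in the nondegenerate case. With $r=z-s$,

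$$\Phi(\bar Z+z)=\bar Z+\Phi'(z)+O(\|z\|^2),\qquad\Phi'(z)=(P-\gamma H)s+P^\perp r.$$

The map $\Phi'$ is Lipschitz and positively homogeneous. The equation $\Phi'(z)=\lambda z$ is equivalent to

$$\lambda Pr=(1-\lambda)Ps-\gamma Hs,\qquad\lambda P^\perp s=(1-\lambda)P^\perp r.\tag{7}$$

(a) The minimum of $\pi_s(\lambda)$ over unit $s\in\mathcal C$ is continuous in $\lambda$, negative at $\lambda_0$, and positive for large $\lambda$. Choose $\lambda>\lambda_0$ where it vanishes, and a minimizer $s$. Then $s$ minimizes $\langle\cdot,Q_\lambda\cdot\rangle$ over all of $\mathcal C$. Hence $r=-Q_\lambda s/(\lambda(\lambda-1))$ lies in the polar cone of $\mathcal C$ and is orthogonal to $s$. Thus $z=s+r$ projects to $s$, and (7) holds. Iterating the expansion of $\Phi$ proves (a).

(b) Near $\bar Z$, the map $\Phi$ preserves the $\mathcal N$-component of $Z-\bar Z$ and commutes with translations in $\mathcal N$. These translations do not change $S$. Also $W_{t+1}X=S_t+Z_{t+1}-Z_t$. It therefore suffices to bound the spectral radius of the linear map $\Phi'$ on $\mathcal N^\perp$.

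Let $z=s+r\in\mathcal N^\perp$ be a complex eigenvector with $|\lambda|\ge1/2$, and extend $p,u,h$ as Hermitian forms. By (7), $c\|r\|\le\|Pr\|\le7\|s\|$, so we may take $\|s\|=1$. Combining (7) with $\langle s,r\rangle=0$ gives

$$\pi_s(\lambda)=0,\qquad|\lambda|\sqrt u\le(7/c)|1-\lambda|,\qquad h=(1-\lambda)p+\lambda\langle P^\perp s,r\rangle.$$

The last two relations and $u+h\ge c$ force $|1-\lambda|\ge c'$, where $c'>0$ depends only on $c$.

The real quadratic $\pi_s$ is monic, and

$$\pi_s(1)=u\ge0,\qquad\pi_s(-1)\ge2cp+u\ge\min(2c,1),\qquad\pi_s(0)=1-(u+h)\le1-c.$$

A monic real quadratic satisfying these inequalities has all its roots other than $1$ in the open unit disc. Such quadratics form a compact set. Their roots with $|1-\lambda|\ge c'$ therefore lie in a smaller disc that depends only on $c$. □

**Remark.** Part (a) involves $g$ only through $\mathcal T$. A few active constraints can create a local minimum, yet contribute too little to $u$ to offset the negative curvature of the volume term.

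## 3 L-ADMM FOR VOLUME OPTIMIZATION-BASED LATENT COMPONENT ANALYSES

### 3.1 Models and Step Size

Fix $q\in(0,1)$. Let $\Xi\in\mathbb R^{k\times n}$ have independent entries distributed as follows:

- BCA: a random sign with probability $q$, otherwise uniform on $[-1,1]$.
- SCA: zero with probability $q$, otherwise standard normal.
- NCA: zero with probability $q$, otherwise standard exponential.

In BCA set $S_\natural=\Xi$. In SCA and NCA, rescale the rows of $\Xi$ to unit $\ell_1$ norm. The source paper's experiments use $q=1/2$.

Let $\xi\in\mathbb R^k$ be distributed as a column of $\Xi$. We write the step size as $\gamma=\eta\sigma^2$, where

$$\sigma^2=n\operatorname{Var}\xi_1\quad\text{(BCA)},\qquad\sigma^2=\frac{\operatorname{Var}\xi_1}{n(\mathbb E|\xi_1|)^2}\quad\text{(SCA, NCA)}.$$

In these three models $K\subseteq K_0$, where $K_0=[-1,1]^k$ for BCA and SCA, and $K_0=(-\infty,1]^k$ for NCA. Let $MS_\natural$ be stationary, and let $d_i=(d_{ij})_j$ be the $i$th column of $M^{-1}$. Stationarity says that $d_i$ is a subgradient at $m_i$ of $w\mapsto g(w^\top S_\natural)$. For sufficiently scattered data this yields

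$$d_i\in K,\qquad\|m_i\|\le\psi(m_i)=m_i^\top d_i=1.\tag{8}$$

An entry is *active* if it equals $\pm1$ in BCA, or $0$ in SCA and NCA. The subspace $\mathcal T$ consists of the matrices that vanish at the active entries of $\bar S$.

### 3.2 Global Optimality of Stable Fixed Points

**Theorem 3.1.** *Fix $q\in(0,1)$ and $\eta>0$. There are $C,c>0$ and $\beta<1$, depending only on $q$ and $\eta$, with the following property. If $n\ge Ck$, then with probability at least $1-Ce^{-cn}$ the matrix $S_\natural$ is sufficiently scattered and, for every $A_\natural$:*

*(a) Every fixed point whose $\bar S$ is not an exact solution is unstable with factor at least $1+c$.*

*(b) Every exact solution $\bar S$ has nondegenerate fixed points. If $\eta<\min\{q/(1-q),2\}$, each of them has a neighborhood from which*

$$\|S_t-\bar S\|+\|W_tX-\bar S\|=O(\beta^t).$$

*(c) In BCA and SCA with $\eta>q/(1-q)$, every nondegenerate fixed point is Lyapunov unstable.*

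For $q=1/2$, parts (a) and (b) apply together for every $\eta\in(0,1)$. By (c), the endpoint $1$ cannot be raised in BCA or SCA.

We first collect the probabilistic facts. Let $x_j$ be the columns of $S_\natural/\sigma$, and let $J(w)$ be the set of active entries of $w^\top S_\natural$. Put

$$\Gamma=\sum_jx_jx_j^\top,\qquad\Gamma(w)=\sum_{j\in J(w)}x_jx_j^\top,$$

$$\Sigma=\frac{\mathbb E\,\xi\xi^\top}{\operatorname{Var}\xi_1}=I+\mu^2\mathbf 1\mathbf 1^\top,\qquad\Sigma_i=\frac{\mathbb E[\xi\xi^\top;\ \xi_i\text{ active}]}{\operatorname{Var}\xi_1}.$$

Here $\mu=0$ except in NCA. Write $\|v\|_\Sigma^2=v^\top\Sigma v$. The symbol $C_0$ denotes constants that depend only on $q$.

**Lemma 3.2.** *Fix an integer $\tau\ge2$ and $\epsilon>0$. There are $C,c>0$ depending only on $q,\tau,\epsilon$ such that, for $n\ge Ck$, with probability at least $1-Ce^{-cn}$ the matrix $S_\natural$ is sufficiently scattered and:*

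1. *$\Gamma-\Sigma$ and all $\Gamma(e_i)-\Sigma_i$ lie between $-\epsilon\Sigma$ and $\epsilon\Sigma$. Also $\Gamma-\Gamma(w)\succeq\Sigma/C_0$ for all $w\ne0$.*
2. *If $w$ has more than $\tau$ nonzero entries, then $\Gamma(w)\preceq(C_0q^{\tau/2}+\epsilon)\Sigma$.*
3. *Suppose $MS_\natural$ is stationary, $m_i$ has at most $\tau$ nonzero entries, and $M_{ij}\ne0$. Then $q^\tau\le|d_{ij}|\le1$, and $\delta=e_j-d_{ij}m_i$ satisfies $\delta^\top\Gamma(m_i)\delta\le\epsilon$.*
4. *In NCA, if $MS_\natural$ is stationary, then all entries of $M$ are at least $-\epsilon$.*

The proof is in Section B.

*Proof of Theorem 3.1.* We work on the event of Lemma 3.2, choosing first $\tau$ large and then $\epsilon$ small.

Let $\bar S=MS_\natural$ be stationary, and let $\Delta\in\mathbb R^{k\times k}$ have rows $\Delta_i^\top$. Take the least-norm $s\in\mathcal T$ with $Ps=\Delta S_\natural/\sigma$. Solving this problem row by row gives

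$$p=\sum_i\Delta_i^\top\Gamma\Delta_i,\qquad h=\eta\operatorname{Tr}\big[(\Delta M^{-1})^2\big],\qquad u=\sum_i\Delta_i^\top B(m_i)\Delta_i,\tag{9}$$

where $B(w)=\Gamma(\Gamma-\Gamma(w))^{-1}\Gamma-\Gamma$. Relative to $\Gamma$, an eigenvector of $\Gamma(w)$ with eigenvalue $a$ is an eigenvector of $B(w)$ with eigenvalue $a/(1-a)$. Item 1 therefore gives $B(w)\preceq C_0\Gamma(w)$.

**Part (a).** We use matrices $\Delta$ with only two nonzero rows $i$ and $l$, chosen so that $d_i^\top\Delta_i=d_l^\top\Delta_l=0$. After changing the sign of one row if necessary,

$$h=-2\eta b,\qquad b=|d_l^\top\Delta_i|\,|d_i^\top\Delta_l|.$$

By (8), $\|m_i\|_\Sigma^2\le1+\mu^2=\|e_j\|_\Sigma^2$. Hence every choice below has $p\le C_0$. If $b\ge b_0$ and $t=\min(1,\eta b_0/C_0)$, then

$$\pi_s(1+t)\le-\eta b_0t+4u.\tag{10}$$

Call a row *sparse* if it has at most $\tau$ nonzero entries, and *dense* otherwise.

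*Case 1: two rows $i,l$ are dense.* Take $\Delta_i=m_l$ and $\Delta_l=m_i$. Then $b=1$, and $u\le C_0(q^{\tau/2}+\epsilon)$ by item 2.

*Case 2: two sparse rows $i,l$ are both nonzero in some column $j$.* Take $\Delta_i=e_j-d_{ij}m_i$ and $\Delta_l=e_j-d_{lj}m_l$. By item 3, $b=|d_{ij}d_{lj}|\ge q^{2\tau}$ and $u\le C_0\epsilon$.

Otherwise the sparse rows have disjoint nonempty supports, and at most one row is dense. If no row is dense, all supports are singletons, and (8) shows that $\bar S$ is exact. So suppose row $i$ is dense. The other $k-1$ supports are disjoint subsets of a $k$-element set, which leaves two cases.

*Case 3: one sparse row $l$ has support $\{j,j'\}$, and the other sparse rows have singleton supports.* Since $d_i$ is orthogonal to all sparse rows, it is supported in $\{j,j'\}$. By (8), $\|d_i\|\ge1$, so we may assume $|d_{ij}|\ge1/\sqrt2$. Take $\Delta_i=m_l$ and $\Delta_l=e_j-d_{lj}m_l$. Then $b\ge1/\sqrt2$, and $u\le C_0(q^{\tau/2}+\epsilon)$ by items 2 and 3.

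*Case 4: all sparse rows have singleton supports.* They miss one column $j$, so $d_i=e_j/M_{ij}$. Since row $i$ is dense and $\|m_i\|\le1$, we have $|M_{ij}|<1$. The inclusion $d_i\in K_0$ is then impossible in BCA and SCA. In NCA it forces $M_{ij}<0$, and item 4 gives $d_{ij}\le-1/\epsilon$.

In NCA we also have $M\mathbf 1=\mathbf 1$, so $\sum_ld_{lj}=1$. Some $l\ne i$ therefore has $0<d_{lj}\le1$. Take $\Delta_i=m_l$ and $\Delta_l=e_j-d_{lj}m_l$. Then $b\ge1/\epsilon$ and $u\le C_0$.

Choose $\tau$ so large that (10) is negative in Cases 1 and 3 for all small $\epsilon$. Then choose $\epsilon$ so small that it is also negative in Cases 2 and 4. In every case $t$ is bounded below in terms of $q$ and $\eta$. Theorem 2.1(a) proves (a).

**Part (b).** By symmetry take $\bar S=S_\natural$. Inequality (2) gives

$$g(MS_\natural)-g(S_\natural)-\operatorname{Tr}(M-I)\ge\sum_i(\|m_i\|-M_{ii})\ge0,\tag{11}$$

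and the left side can vanish only for diagonal $M$. Consequently $g'(S_\natural;s)\ge\langle S_\natural^{\dagger\top},s\rangle$ on $\mathcal L$. The directions of equality form a subspace: it is $\{0\}$ in BCA, and the space of row scalings in SCA and NCA. By the support function criterion for relative interiors (Rockafellar, 1970, Theorems 13.1 and 6.6),

$$S_\natural^{\dagger\top}\in\operatorname{ri}P\partial g(S_\natural)=P\operatorname{ri}\partial g(S_\natural).$$

So nondegenerate fixed points exist. We now check the three hypotheses of Theorem 2.1(b).

The first follows from $|h|\le\eta\|\Delta\|^2\le\eta p/(1-\epsilon)$ and $\eta<2$.

For the third, write $v_{-i}=v-v_ie_i$. In SCA and NCA, $v^\top\Sigma_iv=q\|v_{-i}\|_\Sigma^2$ and $\Gamma(e_i)e_i=0$. In BCA, $\Sigma_i\succeq q\Sigma$. By item 1 and the minimax principle, all nonzero eigenvalues of $\Gamma(e_i)$ relative to $\Gamma$ are at least $q-C_0\epsilon$. These eigenvalues are the nonzero squared singular values of $P$ restricted to $\mathcal T^\perp$, which proves the third hypothesis.

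For the second, the same eigenvalue bound gives

$$v^\top B(e_i)v\ge\frac q{1-q}\|v_{-i}\|_\Sigma^2-C_0\epsilon\|v\|_\Sigma^2.$$

For an arbitrary $s\in\mathcal T$ with $Ps=\Delta S_\natural/\sigma$, formula (9) gives $p$ and $h$ exactly and bounds $u$ from below. Moreover $\operatorname{Tr}\Delta^2\ge\sum_i\Delta_{ii}^2-\sum_{i\ne j}\Delta_{ij}^2$. Choose $c_1>0$ with $(1-c_1)q/(1-q)\ge\eta+c_1$. For small $\epsilon$,

$$(1-c_1)u+h\ge\sum_i\big(c_1\|(\Delta_i)_{-i}\|_\Sigma^2+\eta\Delta_{ii}^2\big)-C_0\epsilon p\ge c_2p,$$

with $c_2>0$ depending only on $q$ and $\eta$. Thus $u+h\ge\min(c_1,c_2)\|s\|^2$.

**Part (c).** By (a), only exact solutions remain, and we may take $M=I$. The least-norm directions in (9) form the orthogonal complement of $\mathcal T\cap\mathcal L^\perp$ in $\mathcal T$. Suppose the compression of $Q_\lambda$ to this complement has a complex null vector $s$, with $|\lambda|>1$. Then $r=-Q_\lambda s/(\lambda(\lambda-1))$ lies in $\mathcal T^\perp$, and (7) shows that $\lambda$ is an eigenvalue of $\Phi'$.

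In the coordinates $\Delta$, this compression is a quadratic matrix polynomial. By item 1, its coefficients are within $C_0\epsilon$ in operator norm of those obtained from $\Sigma=I$ and $\Sigma_i$. The latter polynomial acts as a scalar on each of three subspaces: diagonal matrices, symmetric matrices with zero diagonal, and skew matrices. On skew matrices the scalar is

$$(\lambda-1)^2-\eta(\lambda-1)+\frac q{1-q}\lambda^2.$$

Its roots have product $(1+\eta)(1-q)>1$, so one lies outside the closed unit disc. Surround that root by a small circle that avoids the disc and the zeros of all three scalars. For small $\epsilon$, every convex combination of the two matrix polynomials is invertible on this circle. The argument principle, applied to their determinants, gives the required $\lambda$ inside it. □

The usual stable manifold argument (Lee et al., 2019) turns this into a statement about almost every initialization. Since the Jacobian of $\Phi$ can be singular, we allow a relaxation parameter, which may be arbitrarily close to $1$.

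**Corollary 3.3.** *On the event of Theorem 3.1, for all but finitely many $\alpha\in(0,1]$ and almost every $Z_1$, the following holds. If $Z_{t+1}=(1-\alpha)Z_t+\alpha\Phi(Z_t)$ converges to a nondegenerate fixed point, then $S_t$ converges to an exact solution.*

*Proof.* At any other nondegenerate fixed point, the Jacobian has an eigenvalue larger than $1$. Split the space into the expanding spectral subspace and its complement, with adapted norms. Suppose two orbits stay in a small ball around the point. If the expanding component of their difference were the larger one, it would remain so and grow geometrically, which is impossible. Hence the points whose orbits stay in the ball lie on a Lipschitz graph of positive codimension, a null set. Countably many such balls suffice.

The map $\Phi$ is rational on each of finitely many polyhedral cells. At any one point, $\det((1-\alpha)I+\alpha D\Phi)$ is a nonzero polynomial in $\alpha$. So, apart from finitely many $\alpha$, this determinant is nonzero almost everywhere in the domain. Preimages of null sets are then null. □

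### 3.3 Global Convergence under Sufficient Scattering Alone

Without randomness, spurious fixed points can be stable, and a condition on the initialization is needed. Let $F_2\in[F_\star,\infty]$ be the infimum of $F$ over non-optimal stationary points.

**Theorem 3.4.** *In any of the four models, let $S_\natural$ be sufficiently scattered. Then $F_2>F_\star$. For every $v<F_2$ there are $\epsilon,\gamma_0>0$ such that, whenever*

$$\gamma\le\gamma_0,\qquad S_0\in\mathcal L,\qquad F(S_0)\le v,\qquad\|U_0\|\le\epsilon,$$

*the iterates $S_t$ and $W_tX$ converge linearly to a global minimizer. This fails for every $v>F_2$.*

The proof is in Section C.

**Remark.** The threshold has an explicit lower bound in BCA, SCA and NCA. Suppose $K\supseteq\{x\in K_0:\|x\|\le\kappa\}$ with $1<\kappa\le\sqrt2$. This is an expanded scattering condition in the sense of Lin et al. (2015) and Barbarino et al. (2025). Then $F_2\ge F_\star+\log\kappa$.

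Indeed, by (8), $m_i$ is an outer normal of $K$ at $d_i$. If $\|d_i\|<\kappa$, then $K$ agrees with $K_0$ near $d_i$, and $d_i$ lies on only one facet, so $m_i=\pm e_j$. A non-optimal stationary point therefore has some $\|d_i\|\ge\kappa$. It follows that $|\det M|\le\|d_i\|^{-1}\prod_{l\ne i}\|m_l\|\le1/\kappa$, while $g(MS_\natural)=g(S_\natural)$.

## 4 EXAMPLES

**Example 4.1 (condition (4) is not sufficient).** Consider BCA with $A_\natural=I$ and

$$S_\natural=\begin{pmatrix}1&1&\frac12&-\frac12\\\frac12&-\frac12&1&1\end{pmatrix},\quad\bar M=\frac23\begin{pmatrix}1&1\\-1&1\end{pmatrix},\quad\bar S=\bar MS_\natural=\begin{pmatrix}1&\frac13&1&\frac13\\-\frac13&-1&\frac13&1\end{pmatrix}.$$

The set $K$ is an octagon whose edges are at distance $1$ or $3/(2\sqrt2)$ from the origin, so $S_\natural$ is sufficiently scattered. Start from $S_0=\bar S/4$ and $U_0=0$. Condition (4) holds because $-\log18<-5/3$.

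The matrices $\left(\begin{smallmatrix}a&b&a&b\\-b&-a&b&a\end{smallmatrix}\right)$ form a space preserved by clipping and by $S\mapsto S^{\dagger\top}$, and $P$ maps this space onto $\mathbb R\bar S$. Hence, for every $\gamma$, every $W_t$ is a multiple of $\bar M$. Feasible multiples have determinant at most $8/9$, so the iterates cannot approach an optimum.

The claimed bound on the gap fails as well. Until clipping first occurs, $W_tX=S_t=a_t\bar S$ with $a_{t+1}=a_t+9\gamma/(20a_t)$. At the first clipping, $Z_t$ is within $O(\gamma)$ of $\bar S$. Feasibility of $M\bar S$ implies $M_{11}\le1-|M_{12}|/3$ and $M_{22}\le1-|M_{21}|/3$, so Lemma C.1 below applies at $\bar S$. For small $\gamma$, it keeps all later $S_t$ and $W_tX$ within $O(\gamma)$ of $\bar S$. For any fixed dual variable, the Lagrangian gap is thus at least $\log(9/8)-O(\gamma)$ at every iteration.

**Example 4.2 (the unstable points include local minima).** Consider SCA with $k=7$ and small $q$. Let $\Omega$ be the support of $\xi$, and put $\phi(w)=\mathbb E\|w_\Omega\|/(1-q)$. As $n\to\infty$, the function $F(MS_\natural)-F_\star$ converges locally uniformly, almost surely, to

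$$F_\infty(M)=-\log|\det M|+\sum_i(\phi(m_i)-1).$$

Let $V$ be the circulant matrix with first row $v=(-1,1,1,0,1,0,0)$, so that $VV^\top=4I$. Put $\bar M=V/\phi(v)$. By (13) below, $\phi(v)>2$, so $F_\infty(\bar M)>0$. We show that $\bar M$ is a strict local minimizer.

Restricted to the zero pattern of $V$, the function $F_\infty$ is smooth near $\bar M$, and its gradient vanishes there by symmetry. At $q=0$, its Hessian in the direction $E\bar M$ is $\sum_iE_{ii}^2+\frac12\sum_{i\ne l}(E_{il}+E_{li})^2$. This vanishes only for skew $E$.

Suppose $E$ is skew and $E\bar M$ has entries $\bar M_{ij}Y_{ij}$. Any two rows $i,l$ of $V$ overlap in exactly two columns $j,j'$, and these columns overlap only in rows $i,l$. Skewness of $E$ and of $\bar M^\top E\bar M$ gives

$$Y_{ij}+Y_{lj}=Y_{ij'}+Y_{lj'},\qquad Y_{ij}+Y_{ij'}=Y_{lj}+Y_{lj'}.$$

Hence $Y_{ij}=Y_{lj'}$. With indices modulo $7$ and $a\in\{1,2,4\}$, this says $Y_{i,i+a}=Y_{i+a,i+2a}$ and $Y_{i,i+2a}=Y_{i+a,i+a}$. So $Y$ is constant on the pattern, and $E=0$. The restricted Hessian is therefore positive definite at $q=0$, and hence for small $q$.

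Adding a vector $y$ supported off the pattern to a row raises $\phi$ by at least $q^4\|y\|$. This dominates the change in the volume term, whose gradient at $\bar M$ vanishes off the pattern. Thus $\bar M$ is a strict local minimizer. With probability tending to one, $F$ has a non-global local minimizer nearby, and Theorem 3.1(a) makes all of its fixed points unstable.

## 5 CONCLUSION

On random BCA, SCA and NCA data, L-ADMM separates global optima from all other stationary points by their stability. This needs only $O(k)$ samples and comes with a dimension-free local rate. For general sufficiently scattered data, small steps give linear convergence to a global optimum from below the lowest spurious critical value. Theorem 3.1 does not cover ACA, and convergence from a random start remains open.

# SUPPLEMENTAL MATERIAL

## A RELATED WORKS

**Nonconvex ADMM.** General analyses give convergence to stationary points (Wang et al., 2019; Mei et al., 2026), local convergence (Xie et al., 2026), or second-order guarantees (Li et al., 2026). Guarantees of these kinds do not distinguish global from non-global local minima. Iteration (5) has the form of the three-operator splitting of Davis & Yin (2017). The proof of Theorem 3.4 uses standard Fejér and error bound arguments.

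**Stability of splitting methods.** Local analysis through principal angles is well established for convex problems (Liang et al., 2016). The idea that stability can single out true solutions appears in Fannjiang & Zhang (2020). For a range of penalties in phase retrieval, they show that a nonvanishing Douglas–Rachford fixed point with nonexpansive linearization is a solution. Chen (2021) studies how a relaxation parameter screens out undesired points. To our knowledge, Theorem 3.1 is the first result of this type for volume optimization. It also covers fixed points at which the iteration is not differentiable.

**Other algorithms.** Sun et al. (2017) recover complete dictionaries by optimization over the sphere, and Lin et al. (2018) solve ACA by facet enumeration and convex programming. These global guarantees concern other algorithms and do not describe (3).

## B PROOF OF LEMMA 3.2

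**A uniform law.** Let $\mathscr E$ be the class of intersections of at most two sets of the forms $\{w^\top\xi\ge b\}$, $\{w^\top\xi=0\}$, $\{|w^\top\xi|=1\}$, or their complements. Its VC dimension is $O(k)$. Let $\mathbb E_n$ denote the average over the columns of $\Xi$. For any fixed $\epsilon'>0$ and $n\ge Ck$, with probability at least $1-Ce^{-cn}$,

$$\big|(\mathbb E_n-\mathbb E)\big[(v^\top\xi)^a1_{\mathcal E}\big]\big|\le\epsilon'\qquad(\mathcal E\in\mathscr E,\ \|v\|_\Sigma\le1,\ a=0,1,2).\tag{12}$$

To prove this, it suffices to treat $v$ in a $1/4$-net of size $9^k$, at the cost of a factor $2$. Let $f$ be one of $1$, $(\pm v^\top\xi)_+$ and $(v^\top\xi)^2$, and write

$$f=\int_0^R1_{\{f>y\}}\,dy+(f-R)_+.$$

The sets $\mathcal E\cap\{f>y\}$ have VC dimension $O(k)$. For any fixed $R$, the Vapnik–Chervonenkis inequality controls the first term uniformly, with failure probability $e^{O(k\log(en/k))-cn}$. In BCA and SCA, $f$ is uniformly subexponential. For large $R$ the second term has small mean, and Bernstein's inequality with a union bound over the net controls its empirical mean. In NCA the same argument applies for $a=0,1$.

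The case $a=2$ in NCA needs more care, because squares of exponential variables have heavier tails. **For NCA, the conditions in (12), Lemma 3.2 and Theorem 3.1 are to be read as $n\ge Ck$ with probability at least $1-Ce^{-c\sqrt n}$.** We prove that bound next.

Let $N\le n$. Split each entry of $\Xi$ as its mean plus a centered variable. The mean contributes $O(N)$ to $\sum_{j\in I}(v^\top\Xi_j)^2$ when $|I|=N$ and $\|v\|_\Sigma\le1$. Let $\Xi'$ be the centered matrix. We use the following bound of Adamczak, Litvak, Pajor and Tomczak-Jaegermann (*J. Amer. Math. Soc.*, 2010, Theorem 3.6). For $n\le e^{\sqrt m}$ independent isotropic log-concave vectors in $\mathbb R^m$, with probability at least $1-e^{-c\sqrt m}$, every matrix formed by $N$ of them has operator norm at most $C(\sqrt m+\sqrt N\log(2n/N))$.

This applies to a matrix of independent Laplace entries. Each centered entry of $\Xi'$ is dominated in convex order by a fixed multiple of a Laplace variable, since it is centered and subexponential. Let $\mathcal A$ be the largest operator norm of an $N$-column submatrix, a convex and $1$-Lipschitz function of the entries.

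Pad the Laplace matrix to $m=N=\lceil\theta n\rceil\ge k$ rows, where $\theta>0$ is small and fixed. The cited bound and the exponential concentration of product Laplace measures give, for that matrix,

$$\mathbb E\big(\mathcal A-C\sqrt{\theta n}\log(2/\theta)\big)_+\le Ce^{-c\sqrt{\theta n}}.$$

Convex domination transfers this inequality to $\Xi'$ with changed constants. By Markov's inequality, with probability at least $1-Ce^{-c\sqrt n}$, any $\theta n$ columns contribute at most $C_0\theta\log^2(2/\theta)$ to $\mathbb E_n(v^\top\xi)^2$, uniformly in $v$. For large $R$, the case $a=0$ shows that at most $\theta n$ columns have $f>R$. This controls the second term and completes the proof of (12).

**Row normalization.** We have $S_\natural/\sigma=D\Xi/\sqrt{n\operatorname{Var}\xi_1}$ with $D$ positive diagonal, and $D=I$ in BCA. Bernstein's inequality and a net, applied to the vector of row $\ell_1$ norms, give $\|D-I\|\le\epsilon'$. Then $\|(D-I)v\|_\Sigma\le C_0\epsilon'\|v\|$, and $D$ preserves supports and signs. So normalization changes the estimates below by at most $C_0\epsilon'$. We take $\epsilon'$ small in terms of $q,\tau,\epsilon$.

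**Sufficient scattering in BCA and NCA.** Put $\zeta=\xi$ in BCA and $\zeta=\mathbf 1-D\xi/\mathbb E\xi_1$ in NCA. Every sample of $\zeta$ lies in $K$. Since (12) is uniform over halfspaces, we may regard $D$ as fixed. It suffices to bound $\Pr(w^\top\zeta\ge\|w\|)$ below by a constant.

The coordinates of $\zeta$ are independent, with variances bounded below and fourth moments bounded above, and $\|\mathbb E\zeta\|\le\epsilon'$. The Paley–Zygmund and Berry–Esseen inequalities give $c_1,c_2>0$ such that

$$\Pr(v^\top\zeta\ge c_1\|v\|)\ge c_1\ \text{ for all }v,\qquad\Pr(v^\top\zeta\ge\|v\|)\ge c_2\ \text{ if }\|v\|_\infty\le c_2\|v\|.$$

Write $w=y+v$, where $y$ keeps the $\lceil1/(2c_1c_2)\rceil$ entries of largest magnitude. With probability bounded below, $y^\top\zeta\ge\|y\|_1$, and this event is independent of $v^\top\zeta$. If $\|v\|\le2c_1\|y\|_1$, use the first bound and $\|y\|_1+c_1\|v\|\ge\|w\|$. Otherwise $\|v\|_\infty\le c_2\|v\|$, and the second bound applies.

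**Sufficient scattering in SCA.** Let $\|w\|=1$, let $w_i$ be an entry of largest magnitude, and put $v=w_{-i}$. With $\phi$ as in Example 4.2, the inequality $x-x^2\ge x^2(1-x^2)/2$ on $[0,1]$ gives

$$\phi(w)-1\ge\frac{\mathbb E\big[\|w_\Omega\|^2\|w_{\Omega^c}\|^2\big]}{2(1-q)}=\frac q2\big(1-\|w\|_4^4\big)\ge\frac q2\|v\|^2.\tag{13}$$

By (12), $\psi(w)\ge\phi(w)-C_0\epsilon'$, which is at least $1$ when $\|v\|\ge q/2$. For smaller $v$, denote the columns of $S_\natural$ by $s_j$ and apply (12) again:

$$\psi(w)\ge|w_i|-\Big|\sum_j\operatorname{sign}\big((s_j)_i\big)v^\top s_j\Big|+\sum_{j\in J(e_i)}|v^\top s_j|\ge1-\|v\|^2+(q-C_0\epsilon')\|v\|\ge1.$$

**Items 1 and 2.** The first assertion of item 1 follows from (12). Suppose $w_j\ne0$ and $\xi_j$ is drawn from its continuous component. Then $w^\top\xi$ is almost surely not active. Conditionally on this event, the coordinates are independent with variances bounded below, and the mean of $\xi$ moves by a bounded multiple of $e_j$. The conditional second moment matrix is therefore at least $\Sigma/C_0$, which completes item 1.

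The same observation shows that $w^\top\xi$ is active with probability at most $q^{|\operatorname{supp}w|}$. Item 2 follows from Cauchy–Schwarz, the bound $\mathbb E(v^\top\xi)^4\le C_0\|v\|_\Sigma^4$, and (12).

**Item 3.** By a union bound, we may assume that on every set of at most $\tau$ coordinates, every $\pm1$ pattern (BCA) or zero pattern (NCA) occurs among the columns. Let $I$ be the support of $m_i$.

In BCA it follows that $\|m_i\|_1\le1$. By (8), $d_{ij}=\operatorname{sign}M_{ij}$ on $I$, and every active column agrees with $\pm d_i$ on $I$. In NCA it follows that $m_i\ge0$. By (8), $d_{ij}=1$ on $I$, and every active column vanishes on $I$. In both models $\delta^\top\Gamma(m_i)\delta=0$.

In SCA put $w=Dm_i$. Almost surely, $w^\top\xi=0$ only when $\xi_I=0$. Thus (12) gives $v^\top\Gamma(m_i)v\le C_0\epsilon'\|v\|^2$ for all $v$ supported in $I$, including $\delta$ and $e_j$. Now $d_i=\sum_t\Lambda_{it}s_t$, where $|\Lambda_{it}|\le1$ and $\Lambda_{it}=\operatorname{sign}(m_i^\top s_t)$ off $J(m_i)$. By Cauchy–Schwarz, the active columns contribute at most $C_0\sqrt{\epsilon'}$ to $d_{ij}$. The remaining sum is within $C_0\epsilon'$ of

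$$\frac{\mathbb E[\xi_j\operatorname{sign}(w^\top\xi)]}{\mathbb E|\xi_j|}=\mathbb E\Big[\frac{w_j}{\|w_\Omega\|}\ \Big|\ j\in\Omega\Big].$$

The event $\Omega\cap I=\{j\}$ shows that this has magnitude at least $q^{\tau-1}$. Hence $|d_{ij}|\ge q^\tau$ for small $\epsilon'$. The upper bound follows from $d_i\in K_0$.

**Item 4.** Suppose $M_{ij}<-\epsilon$, and put $w=Dm_i$. Then $w_j<-\epsilon/2$, and (8) gives $\mathbb E(w_{-j}^\top\xi)^2\le C_0$. By independence and Chebyshev's inequality,

$$\Pr(w^\top\xi<0)\ge\tfrac12\Pr(\xi_j>C_0/\epsilon)>0.$$

For small $\epsilon'$, (12) produces a column that violates $m_i^\top S_\natural\ge0$, a contradiction. □

## C PROOF OF THEOREM 3.4

We use Hoffman's (1952) bound: the distance to a nonempty polyhedron is at most a constant times the violation of its inequalities, with a constant independent of the right-hand side. We also use the following identity, valid for $e\in\mathcal L$:

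$$\|Ps+\gamma e+P^\perp r\|^2=\|s+r\|^2-2\langle s,r\rangle-\|P^\perp s\|^2-\|Pr\|^2+2\gamma\langle s,e\rangle+\gamma^2\|e\|^2.\tag{14}$$

**Lemma C.1.** *Let $\bar S$ be stationary, and suppose every minimizer of $M\mapsto g(M\bar S)-\operatorname{Tr}M$ is diagonal. There are $\rho,\gamma_0>0$ such that the following holds for $\gamma\le\gamma_0$ and every multiplier $\Lambda$. If $\|Z_1-\bar S-\gamma\Lambda\|\le\rho$, then this distance never increases, and $S_t$ and $W_tX$ converge linearly to $\bar S$.*

*Proof.* Write $z=Z-\bar S-\gamma\Lambda$, $s=S-\bar S$, $r=z-s$ and $e=G(S)-G(\bar S)$. The next value of $z$ is $z^+=Ps+\gamma e+P^\perp r$. Convexity gives

$$\langle s,r\rangle\ge\gamma\mathcal G,\qquad\mathcal G=g(S)-g(\bar S)-\langle\Lambda,s\rangle\ge0.$$

Let $\delta$ be the distance from $s$ to the space of row scalings of $\bar S$. Apply Hoffman's bound to the set of minimizers in the hypothesis, written using the epigraph of $g$. This gives $\delta\le C_1(\mathcal G+\|P^\perp s\|)$, uniformly for $\Lambda$ in a bounded set. The multiplier set is a polytope plus a cone. Since $\mathcal G$ is affine and nonnegative on this set, it cannot decrease along the cone. So one constant $C_1$ serves for all $\Lambda$. For $\|s\|\le\rho$ we obtain

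$$\delta^2\le2C_1\rho\,\mathcal G+C_1^2\|P^\perp s\|^2.$$

The form $\langle s,Hs\rangle$ is positive definite on row scalings. Hence there are $a,b>0$ with $\langle s,e\rangle\le-a\|s\|^2+b\delta^2$ for small $s$. Also $\|e\|=O(\|s\|)$. For small $\rho$ and $\gamma_0$, (14) now yields, for every multiplier,

$$\|z^+\|^2\le\|z\|^2-\|Pr\|^2-a\gamma\|s\|^2\qquad\text{whenever }\|s\|\le\rho.\tag{15}$$

Since $\|s\|\le\|z\|$, the ball is invariant and $S_t\to\bar S$.

Eventually $(Z_t-S_t)/\gamma\in\partial g(S_t)\subseteq\partial g(\bar S)$. By Hoffman's bound, the distance $\omega_t$ from $Z_t$ to the fixed points of $\bar S$ is then at most $\|s_t\|+C\|Pr_t\|$. Applying (15) at the nearest fixed point shows that $\omega_t$ decreases geometrically and that $\|Z_{t+1}-Z_t\|\le2\omega_t$. □

*Proof of Theorem 3.4.* By (2) and Hadamard's inequality, the sublevel sets of $F$ in $\mathcal L$ are compact and consist of full-rank matrices. The equality case shows that any optimum is $MS_\natural$ with $M$ orthogonal and $g(MS_\natural)=g(S_\natural)$. Every optimum therefore satisfies (2) and (11) in place of $S_\natural$, so Lemma C.1 applies to it.

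If $F_2=F_\star$, non-optimal stationary points would accumulate at an optimum. For small $\gamma$, one of them would give a fixed point contradicting the lemma. So $F_2>F_\star$.

If $v>F_2$, start at a non-optimal stationary point of value at most $v$, with $U_0=-\gamma\Lambda$. The iterates never move, which proves the last assertion.

Now fix $v<F_2$, and let $\mathcal K=\{S\in\mathcal L:F(S)\le v\}$. Cover the optima by finitely many open balls, each with half the radius supplied by Lemma C.1, and call their union $\mathcal O$. Let $L$ bound $G$ and its Lipschitz constant on a neighborhood of $\mathcal K$, and also the Lipschitz constant of $g$ on its domain. We compare L-ADMM with the proximal gradient sequence

$$Y_0=S_0,\qquad Y_{t+1}=\arg\min_{Y\in\mathcal L}\ g(Y)-\langle G(Y_t),Y\rangle+\frac1{2\gamma}\|Y-Y_t\|^2.$$

Comparing with $Y=Y_t$ gives, for small $\gamma$,

$$\|Y_{t+1}-Y_t\|\le4L\gamma,\qquad F(Y_{t+1})\le F(Y_t)-\frac{\|Y_{t+1}-Y_t\|^2}{4\gamma}.$$

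Optimality gives $Y_{t+1}=Y_t+\gamma G(Y_t)-\gamma P\Lambda_{t+1}$ with $\Lambda_{t+1}\in\partial g(Y_{t+1})$ and $\|P\Lambda_{t+1}\|\le5L$. Since $\partial g$ takes finitely many values, Hoffman's bound lets us choose $\|\Lambda_t\|\le C_2$.

The function $\chi(Y)=\operatorname{dist}(G(Y),P\partial g(Y))$ is lower semicontinuous and positive on the compact set $\mathcal K\setminus\mathcal O$. Also $\chi(Y_{t+1})\le2\|Y_{t+1}-Y_t\|/\gamma$. Every step ending outside $\mathcal O$ thus lowers $F$ by a fixed multiple of $\gamma$. Hence $Y_N\in\mathcal O$ for some $1\le N\le C_3/\gamma$.

Put $z_t=Z_t-Y_t-\gamma P\Lambda_t$, $s_t=S_t-Y_t$ and $r_t=z_t-s_t$. Then $z_1=-P^\perp U_0$ and

$$z_{t+1}=Ps_t+\gamma\big(G(S_t)-G(Y_t)\big)+P^\perp r_t.$$

Monotonicity of $\partial g$ gives $\langle s_t,r_t\rangle\ge\gamma\langle\Lambda_t,P^\perp s_t\rangle$. Nonexpansiveness of the proximal map gives $\|s_t\|\le\|z_t\|+\gamma C_2$. While $S_t$ remains in the chosen neighborhood of $\mathcal K$, (14) implies

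$$\|z_{t+1}\|^2\le\|z_t\|^2+\gamma^2C_2^2+3\gamma L\|s_t\|^2\le(1+6\gamma L)\big(\|z_t\|^2+\gamma^2C_2^2\big).$$

By induction, $\|z_t\|^2\le e^{6LC_3}(\epsilon^2+\gamma C_2^2C_3)$ for $t\le N$. For small $\epsilon$ and $\gamma_0$, this keeps $S_t$ in that neighborhood and places $Z_N$ in one of the balls of Lemma C.1. The lemma completes the proof. □
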